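\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Div}{\mathsf D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Much Noise Can Ball Differential Privacy Save?\\
Minimax Rates for Convex Classification Heads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ball differential privacy (Ball-DP) hides only those substitutions that move a training record by at most $r$. Its purpose is to reduce noise, and the known calibrations for convex classifiers use noise proportional to $r$. These calibrations are upper bounds for one mechanism. They leave open how much a smaller radius can save.

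We determine the minimax noise and excess empirical risk under R\'enyi Ball-DP, separately for every loss in a class of convex Lipschitz margin losses that includes the hinge and logistic losses. The bounds match up to loss-dependent constants, at every radius, once the sample size exceeds a multiple of the dimension divided by the privacy parameter. The answer is an explicit function of the modulus of continuity of the derivative of the loss. For the hinge-loss SVM with fixed regularization and privacy parameter, Ball-DP needs the same order of noise as standard DP until $r$ falls to order $1/n$. For logistic regression with regularization $\lambda$, the known variance can be reduced by a factor of order $1/\lambda$. A separate bound shows that the known squared-hinge calibration is optimal. We also separate Ball-DP from metric-DP: for the SVM, their optimal excess risks are of order $n^{-2}$ and $n^{-1}$. The upper bounds rest on an exact formula for the worst-case R\'enyi divergence between Gibbs releases, per unit of inverse temperature.
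\end{abstract}

\section{Introduction}

A linear head trained on embeddings can reveal a training record to an adversary who knows the other records~\cite{BCH}. Differential privacy (DP) limits this risk by hiding every substitution of a single record. Margaryan and Gupta~\cite{MG} argue that hiding nearby substitutions is enough against reconstruction. Their notion, Ball-DP, imposes indistinguishability only when the substituted record moves by at most $r$.

For regularized empirical risk minimization (ERM), they show that the minimizer then moves by at most $L_zr/(\lambda n)$, where $L_z$ is a Lipschitz constant of the loss gradient in the record. Gaussian noise proportional to $r$ therefore suffices. This suggests that halving the radius should halve the noise. However, $L_z$ grows as the regularization weakens, and it is infinite for the ordinary support vector machine (SVM). Their work gives no lower bound. We ask: \emph{for a given classification loss and radius, what is the least noise that any Ball-DP mechanism can add?}

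\paragraph{The radius and the margin.}
Moving a record by $r$ changes its margin by as much as $s=rR$, where $R$ bounds the norm of the classifier. Its gradient then changes by roughly the increase of the derivative of the loss over an interval of length $s$. If the loss has a kink, this increase stays constant as $s\to0$. We show that smoothing the loss, or using any other mechanism, cannot remove this effect until the radius is very small. Table~\ref{tab:rates} lists the resulting rates for three common heads.

\begin{table}[t]
\centering
\caption{\small Mean squared distance between the release and the ERM solution, in units of $d/(\lambda n\mu)^2$ and up to constants. Here $\mu$ is the privacy parameter, and one unit is the cost of standard DP for a Lipschitz loss. The resulting minimax distance is capped at order $1/\lambda$, which releasing zero attains. Section~\ref{sec:heads} gives the parameter ranges.}
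\label{tab:rates}
\begin{tabular}{lll}
\toprule
Head & Calibration of \cite{MG} & Minimax value\\
\midrule
Hinge SVM & not covered & $\min\{1,\ r\sqrt\lambda\,n\mu\}$\\
Logistic regression & $r^2/\lambda^2$ & $\min\{1,\ r\sqrt\lambda\,n\mu,\ r^2/\lambda,\ nr^2\}$\\
Squared-hinge SVM & $r^2/\lambda$ & $r^2/\lambda$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{enumerate}
\item We determine the minimax noise and excess risk of regularized ERM at every radius, and the minimax excess risk of norm-constrained ERM (Theorems~\ref{thm:main} and~\ref{thm:constrained}). The lower bounds hold for each loss individually. They also apply to any mechanism that passes a two-candidate reconstruction audit.
\item We identify the exact sensitivity for R\'enyi accounting of Gibbs releases, in the worst case over temperatures and linear tilts (Theorem~\ref{thm:gibbs}). It recovers the classical bounded-range and strongly convex bounds, and it attains the minimax rate in regimes where both of those fail.
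\item We evaluate the rates for the hinge, logistic and H\"older-smooth losses, and prove that the squared-hinge calibration of~\cite{MG} is optimal.
\end{enumerate}

\paragraph{Comparison with metric-DP.}
Margaryan and Gupta stress that Ball-DP differs from metric-DP, in which the privacy loss must shrink with the distance between records. Their Gaussian releases satisfy the R\'enyi forms of both notions, so they do not witness the difference. The SVM does. Its optimal excess risk decays as $n^{-2}$ under Ball-DP and only as $n^{-1}$ under metric-DP (Corollary~\ref{cor:metric}).

\paragraph{Paper organization.}
Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:rates} states the minimax rates. Section~\ref{sec:gibbs} presents the optimal mechanism. Section~\ref{sec:heads} treats specific heads. Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:summary} lists what remains open. The appendices contain the proofs.

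\section{Preliminaries: Margin Losses, Privacy, and Minimax Error}
\label{sec:prelim}

\paragraph{ERM setup.}
A record is a pair $(x,y)$ with $x\in\R^d$, $\|x\|\le1$ and $y\in\{\pm1\}$. All norms are Euclidean. For a dataset $D$ of $n$ records, let
\[
F_D^0(\theta)=\frac1n\sum_{i=1}^n\ell\bigl(y_i\ip{\theta}{x_i}\bigr),
\qquad
F_D(\theta)=F_D^0(\theta)+\frac\lambda2\|\theta\|^2,
\qquad
\widehat\theta(D)=\arg\min_{\theta\in\R^d}F_D(\theta).
\]
For a convex loss $\ell$, write $\nu$ for its second derivative as a measure. Thus $\nu([u,v])=\ell'_+(v)-\ell'_-(u)$.

\begin{assumption}[Margin loss]
\label{ass:loss}
The loss $\ell:\R\to[0,\infty)$ is convex and $L$-Lipschitz. It is differentiable at $0$ with $\ell'(0)<0$. The measure $\nu$ has a bounded density outside some bounded interval.
\end{assumption}

The condition at $0$ is classification calibration~\cite{BJM}. Inside the bounded interval, $\nu$ may be singular and may have atoms. Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\ell$.

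\paragraph{Ball-DP and its R\'enyi form.}
Fix $r\in(0,2]$. As in~\cite{MG}, we write $D\sim_rD'$ if the datasets differ in one record, whose label is unchanged and whose feature vector moves by at most $r$. A mechanism is $(r,\varepsilon,\delta)$-Ball-DP if the $(\varepsilon,\delta)$-DP inequality holds for all such pairs. Let $\Div_\alpha$ be the R\'enyi divergence of order $\alpha$. We call $M$ \emph{$(r,\mu)$-Ball-CDP} if
\[
\Div_\alpha\bigl(M(D)\,\|\,M(D')\bigr)\le\frac{\alpha\mu^2}{2}
\qquad\text{for all }\alpha>1\text{ and all }D\sim_rD'.
\]
This is concentrated DP~\cite{BS} for $r$-adjacency. It is the R\'enyi guarantee of a Gaussian release whose ratio of sensitivity to noise is $\mu$~\cite[Lemma 4.7]{MG}, and it yields the reconstruction certificate of~\cite[Theorem 4.8]{MG}. It implies $(r,\varepsilon,\delta)$-Ball-DP with $\varepsilon=\mu^2/2+\mu\sqrt{2\log(1/\delta)}$~\cite[Proposition 1.3]{BS}. We always take $\mu\in(0,1]$.

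\paragraph{Minimax noise and excess risk.}
With infima over all $(r,\mu)$-Ball-CDP mechanisms, define
\[
\cN=\inf_M\sup_D\E\|M(D)-\widehat\theta(D)\|^2,
\qquad
\cE=\inf_M\sup_D\E\bigl[F_D(M(D))-\min F_D\bigr].
\]
Strong convexity gives $\lambda\cN\le2\cE$. For the unregularized problem on $K_R=\{\theta:\|\theta\|\le R\}$, define
\[
\cE_R=\inf_M\sup_D\E\bigl[F_D^0(M(D))-\min\nolimits_{K_R}F_D^0\bigr],
\]
where $M$ must take values in $K_R$.

\section{Minimax Rates Under Restricted Adjacency}
\label{sec:rates}

\subsection{The modulus of the loss}

\begin{definition}[Modulus]
For $t>0$, let
\[
\omega(t)=\sup_I\ \nu(I)\min\{1,t/|I|\},
\]
where $I$ ranges over compact intervals of positive length. Given a norm bound $R$, put
\[
s=rR,
\qquad
\Psi(h)=\min\{h\,\omega(s),\ s\,\omega(h)\}\quad(h>0),
\qquad \Psi(0)=0.
\]
\end{definition}

Covering a long interval by short ones shows that $\omega(t)$ lies between $\sup_{|I|\le t}\nu(I)$ and twice that quantity. So $\omega$ is essentially the modulus of continuity of $\ell'$. The functions $\omega$ and $\Psi$ are nondecreasing, while $\omega(t)/t$ and $\Psi(h)/h$ are nonincreasing. In particular, both are continuous on $(0,\infty)$, and
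\begin{equation}
\label{eq:psi}
\Psi(h)=sh\,\frac{\omega(T)}{T},\qquad\text{where }T=\max\{h,s\}.
\end{equation}
To interpret $\Psi$, consider the difference of the loss at two margins that are $h$ apart. Shifting both margins by at most $s$ changes this difference by at most $\Psi(h)$.

\subsection{Regularized and constrained learning}

Since $F_D(\widehat\theta(D))\le\ell(0)$, every regularized minimizer has norm at most $\sqrt{2\ell(0)/\lambda}$.

\begin{theorem}[Regularized ERM]
\label{thm:main}
Under Assumption~\ref{ass:loss}, there are $C_0,\lambda_0>0$, depending only on $\ell$, with the following property. Let $d\ge2$, $\lambda\in(0,\lambda_0]$ and $n\mu\ge C_0d$. Put $R=\sqrt{2\ell(0)/\lambda}$ and
\[
h_*=\max\bigl\{h\in(0,s/\mu]:\ \lambda n\mu h^2\le\Psi(h)\bigr\}.
\]
Then, for every $r\in(0,2]$,
\[
\cE\asymp\lambda\cN\asymp\min\left\{1,\ \frac{d\,\Psi(h_*)}{n\mu}\right\}.
\]
\end{theorem}

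\begin{theorem}[Norm-constrained ERM]
\label{thm:constrained}
Under Assumption~\ref{ass:loss}, there are $C_0,R_0>0$, depending only on $\ell$, such that for $d\ge2$, $R\ge R_0$, $n\mu\ge C_0d$ and $r\in(0,2]$,
\[
\cE_R\asymp\min\left\{1,\ \frac{d\,\Psi(\bar h)+s\sqrt d}{n\mu}\right\},
\qquad\text{where }
\bar h=\min\left\{\frac s\mu,\frac R{\sqrt d}\right\}.
\]
\end{theorem}

The upper bounds are proved in Appendix~\ref{app:upper} and hold for all $n$. The lower bounds are proved in Appendix~\ref{app:lower}. Some restriction on $\lambda$ or $R$ is needed, because a classifier of small norm may never reach the curved part of the loss.

When $n$ is large, $h_*=\omega(s)/(\lambda n\mu)\le s$, and Theorem~\ref{thm:main} simplifies as follows.

\begin{corollary}[Large samples]
\label{cor:large}
In the setting of Theorem~\ref{thm:main}, fix $d,\lambda,r,\mu$. For all sufficiently large $n$,
\[
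\cN\asymp\omega\bigl(r/\sqrt\lambda\bigr)^2\,\frac{d}{(\lambda n\mu)^2}.
\]
\end{corollary}

Thus the radius multiplies the optimal standard deviation by $\omega(r/\sqrt\lambda)$, up to constants. This factor tends to zero with $r$ exactly when $\ell$ is differentiable. It is $O(r)$ exactly when $\ell'$ is Lipschitz. For $r\ge\sqrt\lambda$ it is of order one, whatever the loss.

\subsection{Approximate Ball-DP and reconstruction audits}

\begin{proposition}[Scope of the lower bounds]
\label{prop:scope}
The lower bounds of Theorems~\ref{thm:main} and~\ref{thm:constrained} hold for every mechanism that satisfies at least one of the following conditions.
\begin{enumerate}[label=(\alph*)]
\item It is $(r,\mu)$-Ball-CDP.
\item It is $(r,\mu,\delta)$-Ball-DP with $\delta\le\mu/500$.
\item Its output laws on $r$-adjacent datasets are within total variation distance $\mu/8$.
\end{enumerate}
\end{proposition}

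Condition (c) says that an informed adversary, given two equally likely candidates at distance at most $r$, identifies the hidden one with probability at most $1/2+\mu/16$. The noise is therefore already forced by reconstruction robustness.

For $\varepsilon\le1$ and $0<\delta\le\varepsilon/500$, we obtain lower bounds under $(r,\varepsilon,\delta)$-Ball-DP with $\mu=\varepsilon$, and upper bounds with $\mu=\varepsilon/(2\sqrt{\log(1/\delta)})$. Dividing $\mu$ by $C\ge1$ multiplies $h_*$ and $\bar h$ by at most $C$, and the rates by at most $C^2$. These bounds therefore match up to a factor $O(\log(1/\delta))$.

\section{Gibbs Releases and Their Privacy Certificates}
\label{sec:gibbs}

We first identify the sensitivity that governs a Gibbs release, for general convex objectives. We then bound it for margin losses under $r$-adjacency.

\subsection{An exact sensitivity}

Let $K\subset\R^d$ be compact and convex with nonempty interior. For continuous $W:K\to\R$, let $P_W$ be the law with density proportional to $e^{-W}$ on $K$.

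\begin{definition}[Gibbs sensitivity]
Let $W,W':K\to\R$ be continuous and convex. Put $S=W'-W$. For $\alpha>1$ and $p=1/\alpha$, define
\begin{equation}
\label{eq:gamma}
\Gamma_\alpha(W,W')=\sup_{a,b\in K}\left\{S(a)-S(b)-\frac{pW(a)+(1-p)W(b)-W(pa+(1-p)b)}{1-p}\right\}.
\end{equation}
\end{definition}

This is the oscillation of $S$, discounted by the Jensen gap of $W$. It does not change when the same linear function is added to $W$ and $W'$.

\begin{theorem}[Exact Gibbs accounting]
\label{thm:gibbs}
For all $\alpha>1$ and $\beta>0$,
\[
\Div_\alpha(P_{\beta W}\|P_{\beta W'})\le\beta\,\Gamma_\alpha(W,W').
\]
Moreover, writing $W_g=W-\ip g\cdot$ and $W'_g=W'-\ip g\cdot$,
\[
\sup_{\beta>0,\ g\in\R^d}\ \frac1\beta\,\Div_\alpha(P_{\beta W_g}\|P_{\beta W'_g})=\Gamma_\alpha(W,W').
\]
\end{theorem}

The proof is in Appendix~\ref{app:gibbs}. Dropping the Jensen gap gives $\Gamma_\alpha\le\max S-\min S$, the classical bound for the exponential mechanism~\cite{MT}. If $W$ is $\Lambda$-strongly convex and $S$ is $L_S$-Lipschitz, then
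\[
\Gamma_\alpha\le\sup_{\tau\ge0}\left(L_S\tau-\frac{\Lambda\tau^2}{2\alpha}\right)=\frac{\alpha L_S^2}{2\Lambda},
\]
which is the R\'enyi bound of Gopi, Lee and Liu~\cite[Corollary 4.3]{GLL}.

\subsection{Calibration to the radius}

Formula~\eqref{eq:gamma} can also use curvature that is present only in part of the domain. This matters under Ball-DP. Shifting the margin of a record changes the slope of its loss only where that loss is curved, and the same curvature enters the Jensen gap.

\begin{theorem}[Ball-Gibbs release]
\label{thm:release}
Let $\ell$ be convex and $L$-Lipschitz, and let $L,\lambda,R>0$. Suppose $h\in(0,s/\mu]$ satisfies $h=s/\mu$ or $\lambda n\mu h^2\ge\Psi(h)$. Put
\[
G=\Psi(h)+\frac{L^2r^2}{\lambda n\mu}.
\]
Let $M(D)$ have density proportional to $\exp\bigl(-n\mu F_D(\theta)/(8G)\bigr)$ on $K_R$. Then $M$ is $(r,\mu)$-Ball-CDP, and
\[
\E F_D(M(D))-\min\nolimits_{K_R}F_D\le\frac{8dG}{n\mu}.
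\]
\end{theorem}

The proof is in Appendix~\ref{app:release}. The release is one sample from a strongly log-concave density on a ball. See~\cite{GLL} for efficient approximate sampling from such densities.

\section{Statements for Specific Heads}
\label{sec:heads}

We now evaluate the general rates. The three corollaries use the parameter ranges of Theorems~\ref{thm:main} and~\ref{thm:constrained}. All proofs are in Appendix~\ref{app:heads}.

\subsection{Hinge-loss SVM}

\begin{corollary}[Hinge loss]
\label{cor:hinge}
For $\ell(u)=(1-u)_+$,
\[
\cE\asymp\lambda\cN\asymp\min\left\{1,\ \frac d{\lambda n^2\mu^2},\ \frac{dr}{\sqrt\lambda\,n\mu}\right\},
\qquad
\cE_R\asymp\min\left\{1,\ \frac{R\sqrt d}{n\mu},\ \frac{Rdr}{n\mu}\right\}.
\]
\end{corollary}

The middle terms are attainable under standard concentrated DP, with labels protected as well~\cite{GLL}. Restricting the adjacency therefore saves only a constant factor when $r\ge1/(\sqrt\lambda\,n\mu)$ in the regularized problem. The same holds when $r\ge1/\sqrt d$ in the constrained problem.

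Call a mechanism \emph{$(\mu/r)$-metric-CDP} if $\Div_\alpha\le\alpha(\mu t/r)^2/2$ for all $\alpha>1$ and $t>0$, whenever one feature vector moves by $t$ and the labels stay fixed. This is the concentrated form of metric-DP~\cite{CABP,LY}. It implies $(r,\mu)$-Ball-CDP.

\begin{corollary}[Separation from metric-DP]
\label{cor:metric}
For the hinge loss, fix $d,\lambda,r,\mu$ and let $n$ be sufficiently large. The minimax excess regularized risk is of order
\[
\frac d{\lambda n^2\mu^2}\quad\text{under $(r,\mu)$-Ball-CDP},
\qquad
\frac{dr}{\sqrt\lambda\,n\mu}\quad\text{under $(\mu/r)$-metric-CDP}.
\]
\end{corollary}

\subsection{Logistic and H\"older-smooth heads}

\begin{corollary}[Power-type modulus]
\label{cor:holder}
Suppose $\omega(t)\asymp\min\{1,t^q\}$ for some $q\in[0,1]$, and put $A=\lambda n\mu$. Then $\cE\asymp\lambda\cN\asymp\min\{1,\chi d/(\lambda n^2\mu^2)\}$, where
\[
\chi=\min\left\{1,\ As,\ s^{2q},\ (sA^{1-q})^{2/(2-q)},\ As^{1+q}\mu^{-q}\right\}.
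\]
The logistic loss $\ell(u)=\log(1+e^{-u})$ has $q=1$, so that
\[
\chi\asymp\min\{1,\ r\sqrt\lambda\,n\mu,\ r^2/\lambda,\ nr^2\}.
\]
\end{corollary}

The logistic constant in~\cite[Proposition 6.6]{MG} is $L_z\asymp1/\lambda$, with or without an intercept. It corresponds to $\chi\asymp r^2/\lambda^2$, which exceeds the optimum by a factor of order at least $1/\lambda$. Their argument already gives the term $r^2/\lambda$ if one inserts the bound $\|\widehat\theta\|\lesssim\lambda^{-1/2}$.

The term $nr^2$ uses the local curvature in Theorem~\ref{thm:gibbs}. The same gain appears in constrained logistic regression with $s\le\mu/\sqrt d$. There the two classical Gibbs bounds give excess risk of order $s\min\{d,R\sqrt d\}/(n\mu)$. Theorem~\ref{thm:constrained} gives $s\sqrt d/(n\mu)$, which is smaller by the factor $\min\{\sqrt d,R\}$.

\subsection{Squared-hinge SVM}

The squared hinge is not Lipschitz, but the lower-bound construction still applies.

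\begin{proposition}[Squared hinge]
\label{prop:squared}
Let $\ell(u)=(1-u)_+^2$, $d\ge2$, $\lambda\le1/256$ and $\lambda n\mu\ge d$. Then
\[
\cN\asymp\frac{dr^2}{\lambda^3n^2\mu^2}.
\]
The Gaussian release of~\cite{MG} attains this rate.
\end{proposition}

\section{Related Work}
\label{sec:related}

\paragraph{Restricted adjacency.}
The closest work is~\cite{MG}, from which we take the privacy model and the regularized objective. Metric-DP is due to Chatzikokolakis et al.~\cite{CABP}, and Liang and Yi~\cite{LY} study its concentrated version. Ghazi et al.~\cite{GKKMMZ} give rates for convex learning when only part of each record is sensitive. Their adjacency restricts which features may change, whereas Ball-DP restricts the size of the change.

\paragraph{Private convex ERM.}
Output perturbation for classifiers was developed in~\cite{CMS,RBHT}. Rubinstein et al.~\cite{RBHT} also prove lower bounds for the hinge-loss SVM under standard DP. Bassily, Smith and Thakurta~\cite{BST} determine, up to logarithmic factors, the worst-case rates over Lipschitz and strongly convex losses. Group privacy transfers such lower bounds to Ball-DP with $\mu$ replaced by about $\mu/r$. This loses a factor $r^2$ in the strongly convex rate, so it cannot give Corollary~\ref{cor:hinge}. Our testing step is the standard private form of Assouad's method~\cite{ASZ}. The new ingredient is the family of datasets to which we apply it.

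\paragraph{Privacy of Gibbs sampling.}
The exponential mechanism is due to McSherry and Talwar~\cite{MT}. For strongly convex objectives it was analyzed in~\cite{MASN,GSC}, and sharply by Gopi, Lee and Liu~\cite{GLL}. Our release has the form of their regularized mechanism, with a different calibration. Under their hypotheses they obtain the full Gaussian trade-off curve, while Theorem~\ref{thm:gibbs} bounds only R\'enyi divergences. Zhou and Liu~\cite{ZL} express the R\'enyi loss of posterior sampling through exponential moments and bound these under tail conditions.

Deriving exponential moment bounds from the Pr\'ekopa--Leindler inequality is an idea of Maurey~\cite{Mau} and of Bobkov and Ledoux~\cite{BL}. Cordero-Erausquin~\cite{CE} studies the related transport inequalities with Bregman costs. The inequality in Theorem~\ref{thm:gibbs} uses this technique. To our knowledge, the exact privacy formula and its use under restricted adjacency are new.

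\section{Summary and Future Directions}
\label{sec:summary}

The noise that Ball-DP can save is determined by how the derivative of the loss varies over the margin shifts that the radius permits. For the squared hinge, the optimal noise is proportional to $r$. For the logistic loss and large samples, savings begin at $r\approx\sqrt\lambda$. For the hinge loss, they begin only at $r\approx1/(\sqrt\lambda\,n\mu)$.

These are worst-case statements about the empirical objective, and we have not optimized the constants. They do not predict test accuracy on a particular benchmark. We leave open the regime $d\gg n\mu$, the sharp dependence on $\delta$, and multiclass heads.

\section*{Ethics considerations}
This work is theoretical and uses no personal data. Its Ball-DP guarantees treat the labels, the radius and the feature norm bound as public.

\appendix

\section{Proofs for Gibbs Releases}

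In all appendices we write $\Lambda=\lambda n$.

\subsection{Proof of Theorem~\ref{thm:gibbs}}
\label{app:gibbs}

\begin{proof}
Put $H=\alpha W-(\alpha-1)W'=W-(\alpha-1)S$ and $Z(V)=\int_Ke^{-\beta V}$. By the definition of the R\'enyi divergence,
\begin{equation}
\label{eq:renyi}
(\alpha-1)\Div_\alpha(P_{\beta W}\|P_{\beta W'})=\log Z(H)+(\alpha-1)\log Z(W')-\alpha\log Z(W).
\end{equation}
Let $E(a,b)$ be the expression in braces in~\eqref{eq:gamma}, and let $c=pa+(1-p)b$. Since $p(\alpha-1)=1-p$, expanding gives
\begin{equation}
\label{eq:identity}
W(c)=pH(a)+(1-p)W'(b)+(1-p)E(a,b).
\end{equation}

We use the Pr\'ekopa--Leindler inequality (see~\cite{BL}). If nonnegative measurable functions on $\R^d$ satisfy $f(pa+(1-p)b)\ge f_1(a)^pf_2(b)^{1-p}$ for all $a,b$, then $\int f\ge(\int f_1)^p(\int f_2)^{1-p}$. By~\eqref{eq:identity} and the convexity of $K$, the hypothesis holds for
\[
f=e^{\beta(1-p)\Gamma_\alpha-\beta W}\mathbf 1_K,
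\qquad f_1=e^{-\beta H}\mathbf 1_K,
\qquad f_2=e^{-\beta W'}\mathbf 1_K.
\]
Taking logarithms and multiplying by $\alpha$ bounds the right side of~\eqref{eq:renyi} by $(\alpha-1)\beta\Gamma_\alpha$. This proves the inequality. It also applies to every tilted pair, since tilting preserves $\Gamma_\alpha$.

For the converse, take $a,b$ in the interior of $K$ and $g\in\partial W(c)$. Then $c$ minimizes $W_g$. For continuous $V$, we have $\beta^{-1}\log Z(V)\to-\min_KV$ as $\beta\to\infty$. With $H_g=H-\ip g\cdot$, equation~\eqref{eq:renyi} therefore gives
\begin{align*}
\lim_{\beta\to\infty}\frac{\alpha-1}\beta\Div_\alpha(P_{\beta W_g}\|P_{\beta W'_g})
&=\alpha W_g(c)-\min H_g-(\alpha-1)\min W'_g\\
&\ge\alpha W_g(c)-H_g(a)-(\alpha-1)W'_g(b)\\
&=(\alpha-1)E(a,b).
\end{align*}
In the last step the linear terms cancel, and~\eqref{eq:identity} applies. Since $E$ is continuous, its supremum over interior points is $\Gamma_\alpha$.
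\end{proof}

\subsection{Proof of Theorem~\ref{thm:release}}
\label{app:release}

We first bound the effect of a margin shift, net of the curvature of the shifted record.

\begin{lemma}[Margin shifts]
\label{lem:shift}
Let $\alpha>1$, $p=1/\alpha$ and $u,v,z\in\R$ with $|z|\le s$. Put
\begin{align*}
\Delta&=\ell(u+v+z)-\ell(u+v)-\ell(u+z)+\ell(u),\\
J&=\frac{p\,\ell(u+v)+(1-p)\ell(u)-\ell(u+pv)}{1-p}.
\end{align*}
Then $\Delta-J\le\Psi(\min\{|v|,\alpha s\})$.
\end{lemma}

\begin{proof}
Convexity gives $J\ge0$, and $\Delta\le0$ when $vz\le0$. Translating or reflecting $\ell$ preserves $\omega$, so we may assume $u=0$ and $v,z>0$. Then
\[
\Delta=\int_0^v\bigl(\ell'(w+z)-\ell'(w)\bigr)\,dw\le v\,\omega(s).
\]
Exchanging the roles of $v$ and $z$ gives $\Delta\le s\,\omega(v)$. Hence $\Delta-J\le\Psi(v)$.

On a bounded interval, $\ell$ is an affine function plus the $\nu$-integral of the functions $(\cdot-w)_+$. Evaluating $\Delta$ and $J$ on these functions gives
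\[
\Delta=\int\bigl(\min\{w,v,z,v+z-w\}\bigr)_+\,\nu(dw),
\qquad
J=\int\Bigl(\min\Bigl\{w,\frac{v-w}{\alpha-1}\Bigr\}\Bigr)_+\,\nu(dw).
\]
For $w\le v-(\alpha-1)z$, the second integrand is at least $(\min\{w,z\})_+$, which is at least the first. For $w\ge v+z$, the first integrand vanishes. The remaining interval has length $\alpha z$, and there the first integrand is at most $z$. Thus $\Delta-J\le s\,\omega(\alpha s)=\Psi(\alpha s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:release}]
Let $D\sim_rD'$. Put $W=nF_D$, $W'=nF_{D'}$ and $\beta=\mu/(8G)$. The output laws are $P=P_{\beta W}$ and $Q=P_{\beta W'}$. Absorb the labels into the features, so that the differing records are $x,x'$ with $\|x-x'\|\le r$.

\emph{Step 1: orders $\alpha>1$ with $\alpha\ge1/\mu$.}
For $a,b\in K_R$, put
\[
\tau=\|a-b\|,\qquad u=\ip bx,\qquad v=\ip{a-b}x,\qquad z=\ip b{x'-x}.
\]
Then $|v|\le\tau$, $|z|\le s$ and $\ip a{x'}=u+v+z+\ip{a-b}{x'-x}$. In the notation of Lemma~\ref{lem:shift}, it follows that $S(a)-S(b)\le\Delta+Lr\tau$.

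The function $W$ is the sum of $\ell(\ip\cdot x)$, $\frac\Lambda2\|\cdot\|^2$ and a convex function. So the fraction in~\eqref{eq:gamma} is at least $J+\Lambda\tau^2/(2\alpha)$. By Lemma~\ref{lem:shift},
\[
E(a,b)\le\left[\Psi(\min\{\tau,\alpha s\})-\frac{\Lambda\tau^2}{4\alpha}\right]+\left[Lr\tau-\frac{\Lambda\tau^2}{4\alpha}\right].
\]
The second bracket is at most $\alpha L^2r^2/\Lambda$. We claim that the first is at most $\alpha\mu\Psi(h)$. If $h=s/\mu$, this follows from $\Psi(\alpha s)=\Psi(\alpha\mu h)\le\alpha\mu\Psi(h)$. Otherwise $\Lambda\mu h^2\ge\Psi(h)$. The claim is then clear for $\tau\le h$, and for $\tau>h$ the bracket is at most
\[
\frac{\Psi(h)}h\,\tau-\frac{\Lambda\tau^2}{4\alpha}\le\frac{\alpha\Psi(h)^2}{\Lambda h^2}\le\alpha\mu\Psi(h).
\]
Hence $\Gamma_\alpha\le\alpha\mu G$, and Theorem~\ref{thm:gibbs} gives $\Div_\alpha(P\|Q)\le\alpha\mu^2/8$. The same bound holds with $P$ and $Q$ exchanged.

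\emph{Step 2: orders $1<\alpha<\alpha_0:=1/\mu$.}
For $t\notin\{0,1\}$ and $y>0$, let
\[
f_t(y)=\frac{y^t-1-t(y-1)}{t(t-1)}.
\]
Then $f_t(1)=f_t'(1)=0$ and $f_t''(y)=y^{t-2}$. Comparing second derivatives shows that $f_\alpha\le f_{\alpha_0}+f_{1-\alpha_0}$. Put $Y=dP/dQ$. Since $\log(1+w)\le w$,
\[
\frac{\Div_\alpha(P\|Q)}\alpha\le\E_Qf_\alpha(Y)
\le\frac{e^{(\alpha_0-1)\Div_{\alpha_0}(P\|Q)}+e^{(\alpha_0-1)\Div_{\alpha_0}(Q\|P)}-2}{\alpha_0(\alpha_0-1)}.
\]
By Step 1, each exponent is at most $\alpha_0(\alpha_0-1)\mu^2/8\le1$. As $e^w-1\le2w$ on $[0,1]$, the right side is at most $\mu^2/2$. This proves privacy.

\emph{Step 3: utility.}
The bound $\E_PW-\min W\le d/\beta$ is known~\cite{dKL}, and we recall its proof. Translate the domain $K$ and shift $W$ so that its minimum is $W(0)=0$. Let $I(\beta)=\int_Ke^{-\beta W}$. For $t\in(0,1]$, convexity gives $tK\subseteq K$ and $W(t\theta)\le tW(\theta)$, so $I(\beta)\ge t^dI(t\beta)$. Thus $\beta^dI(\beta)$ is nondecreasing, and $\E_PW=-(\log I)'(\beta)\le d/\beta$. Dividing by $n$ finishes the proof.
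\end{proof}

\section{Proofs of the Minimax Rates}

\subsection{Localizing the modulus}

\begin{lemma}
\label{lem:local}
Under Assumption~\ref{ass:loss}, there is $U\ge1$ such that, for every $t>0$, some closed interval $I\subseteq[-U,U]$ of length at most $t$ satisfies
\[
\nu(I)\gtrsim\omega(t)\gtrsim\min\{1,t\}.
\]
\end{lemma}

\begin{proof}
A nonnegative function with $\ell'(0)<0$ is not affine. So we can choose $U\ge1$ such that $\nu([-U,U])>0$ and $\nu$ has a density bounded by some $C$ outside $[-U,U]$. Let $\omega_U(t)$ be the supremum of $\nu(I)$ over the intervals in the statement. By pigeonholing,
\[
\omega(t)\ge\omega_U(t)\ge\frac{\nu([-U,U])}{\lceil2U/t\rceil}\gtrsim\min\{1,t\}.
\]
Every interval of length at most $t$ has mass at most $\omega_U(t)+\min\{Ct,2L\}\lesssim\omega_U(t)$. Hence $\omega(t)\lesssim\omega_U(t)$.
\end{proof}

In particular, since $r\le2$ and $s=rR$,
\begin{equation}
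\label{eq:psilower}
\Psi(h)\gtrsim\min\{h,s,hs\},
\qquad\text{and so}\qquad
\Psi(h)\gtrsim rh\quad\text{if }R\ge1\text{ and }h\lesssim R.
\end{equation}

\subsection{Upper bounds}
\label{app:upper}

We choose $\lambda_0$ and $R_0$ so that $R\ge1$. Releasing zero has excess risk at most $\ell(0)$, which gives the term $1$ in both theorems.

\begin{proof}[Upper bound in Theorem~\ref{thm:main}]
We may assume $d\Psi(h_*)\le n\mu$. By continuity, either $\Lambda\mu h_*^2=\Psi(h_*)$ or $h_*=s/\mu$. So Theorem~\ref{thm:release} applies with $h=h_*$. Since $K_R$ contains $\widehat\theta(D)$, it remains to show that $r^2/(\Lambda\mu)\lesssim\Psi(h_*)$.

Suppose $\Lambda\mu h_*^2=\Psi(h_*)$. Then $\lambda dh_*^2\le1$, so $h_*\lesssim R$. By~\eqref{eq:psilower},
\[
\frac{r^2}{\Lambda\mu}=\frac{r^2h_*^2}{\Psi(h_*)}\lesssim\Psi(h_*).
\]
Suppose instead that $h_*=s/\mu$. Then $\Psi(h_*)\gtrsim\min\{s,s^2/\mu\}$, while $r^2/(\Lambda\mu)\asymp s^2/(n\mu)$. This settles the case $s\le\mu$. If $s>\mu$, then $s\lesssim\Psi(h_*)\le n\mu$, and so $s^2/(n\mu)\lesssim s\lesssim\Psi(h_*)$.
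\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{thm:constrained}]
Let $V=(d\Psi(\bar h)+s\sqrt d)/(n\mu)$, and use the auxiliary parameter $\lambda=V/R^2$. If $\bar h=R/\sqrt d$, then $\Lambda\mu\bar h^2=Vn\mu/d\ge\Psi(\bar h)$. So Theorem~\ref{thm:release} applies with $h=\bar h$. The unregularized excess risk is at most
\[
\frac{\lambda R^2}2+\frac{8d\Psi(\bar h)}{n\mu}+\frac{8L^2}V\left(\frac{s\sqrt d}{n\mu}\right)^2\lesssim V.\qedhere
\]
\end{proof}

\subsection{A testing lemma}

Call datasets $(D_v)_{v\in\{\pm1\}^m}$ \emph{linked} if any two whose indices differ in one sign are joined by a chain of at most $4/\mu$ steps of $r$-adjacency.

\begin{lemma}
\label{lem:testing}
Let $(D_v)$ be linked, and let $\theta_v\in\R^d$ have $j$th coordinate $\sigma v_j$ for $j=1,\dots,m$. If $M$ satisfies one of the conditions in Proposition~\ref{prop:scope}, then
\[
\max_v\E\|M(D_v)-\theta_v\|^2\ge\frac{e^{-8}}4\,m\sigma^2.
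\]
\end{lemma}

\begin{proof}
Let $D^0,\dots,D^N$ be a chain with $N\le4/\mu$, and let $P,Q$ be the output laws at its ends. We claim that $P(B)+Q(B^c)\ge e^{-8}/2$ for every event $B$.

Under (a), the mechanism $w\mapsto M(D^{w_1+\dots+w_N})$ on $\{0,1\}^N$ is $(\mu^2/2)$-zCDP in the ordinary sense. Group privacy~\cite[Proposition 1.9]{BS} gives $\mathrm{KL}(P\|Q)\le N^2\mu^2/2\le8$. The Bretagnolle--Huber inequality $P(B)+Q(B^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$~\cite[Lemma 2.6]{Tsy} then gives the claim. Under (b), iteration gives $P(B^c)\le e^4(Q(B^c)+N\delta)$, so the sum is at least $e^{-4}-4/500>0.01$. Under (c), the total variation distance between $P$ and $Q$ is at most $1/2$.

Now take two indices that differ only in sign $j$. Let $P$ correspond to $v_j=1$, and let $B$ be the event that the $j$th output coordinate is nonpositive. By the claim, the two mean squared errors in coordinate $j$ sum to at least $\sigma^2e^{-8}/2$. Average over $v$ and sum over $j$.
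\end{proof}

\subsection{Datasets with prescribed minimizers}

Let $\ell\ge0$ be convex with $\ell'(0)<0$. Fix $u_0\in(0,1]$ and $g_0>0$ such that every subgradient of $\ell$ on $[-u_0,u_0]$ is at most $-g_0$. Put $\eta=u_0g_0$. Then $\eta\le\ell(0)$, because $\ell(u_0)\ge0$. The graph of $\partial\ell$ over $[-u_0,u_0]$ is connected, so
\begin{equation}
\label{eq:anchor}
\{ug:\ |u|\le u_0,\ g\in\partial\ell(u)\}\supseteq[-\eta,\eta].
\end{equation}

Write $m=d-1$, and let $e_0,\dots,e_m$ be the standard basis. In the construction below, the minimizer has a large coordinate along $e_0$. Small changes to the records in that direction then control the signs of all its other coordinates.

\begin{lemma}
\label{lem:plant}
Let $t,\rho,\sigma>0$ and let $k\ge1$ be an integer. Let $0\le u_+-u_-\le t$ and $g_\pm\in\partial\ell(u_\pm)$, with $\gamma:=g_+-g_->0$. Assume that
\begin{enumerate}[label=(\roman*)]
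\item $n\ge4mk$ and $n\eta\ge4mk(|u_-g_-|+|u_+g_+|)$;
\item $\rho\ge4\max\{1,|u_-|,|u_+|\}$, $m\sigma^2\le\rho^2$ and $\lambda\rho^2\le\eta/8$;
\item $\sigma^2\le\min\{(k\gamma/(2\Lambda))^2,\ kt\gamma/\Lambda\}$.
\end{enumerate}
Then there are datasets $D_v$, $v\in\{\pm1\}^m$, with $\widehat\theta(D_v)=\theta_v:=(\rho,\sigma v)$. Changing one sign of $v$ moves $2k$ records, each by at most $3t/\rho$.
\end{lemma}

\begin{proof}
We use only the label $+1$. Any other label vector can be obtained by replacing records $(x,1)$ with $(-x,-1)$. Put $b=\Lambda\sigma/(k\gamma)$. By (iii), $b\le1/2$ and $b\sigma\le t$.

For each $j=1,\dots,m$, the dataset $D_v$ contains a block with $k$ copies of each of
\[
x_j^-=\frac{u_--b\sigma}\rho\,e_0+v_jb\,e_j,
\qquad
x_j^+=\frac{u_++b\sigma}\rho\,e_0-v_jb\,e_j.
\]
Their margins at $\theta_v$ are $u_-$ and $u_+$. By (ii), their $e_0$-coordinates have absolute value at most $3/4$, so they lie in the unit ball. Order the block so that the records with $e_j$-coordinate $+b$ come first. Changing $v_j$ then alters only the $e_0$-coordinates in this block, each by $(u_+-u_-+2b\sigma)/\rho\le3t/\rho$.

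There remain $n_0=n-2mk\ge n/2$ records. Put
\[
X=mk(u_-g_-+u_+g_+)+\Lambda(\rho^2+m\sigma^2).
\]
By (i) and (ii), $|X|\le n\eta/2\le n_0\eta$. By~\eqref{eq:anchor}, there are $|u|\le u_0$ and $g\in\partial\ell(u)$ with $n_0ug=-X$. Set all remaining records equal to $(u/\rho)e_0$. They lie in the unit ball and do not depend on $v$.

The vector
\[
k\sum_{j=1}^m(g_-x_j^-+g_+x_j^+)+\frac{n_0ug}\rho\,e_0+\Lambda\theta_v
\]
is a subgradient of $nF_{D_v}$ at $\theta_v$. For $j\ge1$, its $e_j$-coordinate is $v_j(\Lambda\sigma-kb\gamma)=0$. Its $e_0$-coordinate, multiplied by $\rho$, is
\[
mk(u_-g_-+u_+g_+)+mkb\sigma\gamma+n_0ug+\Lambda\rho^2=X+n_0ug=0.
\]
So $\theta_v$ is the minimizer.
\end{proof}

\begin{lemma}
\label{lem:family}
Let Assumption~\ref{ass:loss} hold and fix $\zeta\in(0,1]$. There are $C_0,c_1>0$, depending only on $\ell$ and $\zeta$, with the following property. Suppose that $n\mu\ge C_0d$, $\rho:=\zeta R\ge4U$ and $\lambda\rho^2\le\eta/8$. Let $h\in(0,s/\mu]$ satisfy $\Lambda\mu h^2\le\Psi(h)$. If $\sigma>0$ and
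\[
\sigma^2\le\min\left\{\frac{\rho^2}m,\ \frac{c_1\Psi(h)}{\Lambda\mu}\right\},
\]
then there is a linked family with $\widehat\theta(D_v)=(\rho,\sigma v)$.
\end{lemma}

\begin{proof}
In this proof, constants may also depend on $\zeta$. Put
\[
T=\max\{h,s\}\le\frac s\mu,
\qquad k=\left\lfloor\frac s{T\mu}\right\rfloor\in\left[\frac s{2T\mu},\frac1\mu\right],
\qquad t=\frac{\zeta T}3.
\]
Let $[u_-,u_+]$ be the interval given by Lemma~\ref{lem:local} for this $t$. Take $g_-=\ell'_-(u_-)$ and $g_+=\ell'_+(u_+)$. Then $\gamma\gtrsim\omega(t)\gtrsim\omega(T)$, so~\eqref{eq:psi} gives $k\gamma\gtrsim\Psi(h)/(h\mu)$. Therefore
\[
\left(\frac{k\gamma}\Lambda\right)^2\gtrsim\frac{\Psi(h)^2}{(\Lambda\mu h)^2}\ge\frac{\Psi(h)}{\Lambda\mu},
\qquad
\frac{kt\gamma}\Lambda\gtrsim\frac Th\cdot\frac{\Psi(h)}{\Lambda\mu}\ge\frac{\Psi(h)}{\Lambda\mu}.
\]
So condition (iii) of Lemma~\ref{lem:plant} holds when $c_1$ is small. Condition (i) holds when $C_0$ is large, since $k\le1/\mu$ and $|u_\pm g_\pm|\le UL$. Condition (ii) holds by hypothesis.

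A sign change moves $2k$ records by at most $3t/\rho=rT/s$ each. Move them one at a time along line segments, which stay in the unit ball. This takes at most $2k\lceil T/s\rceil\le4kT/s\le4/\mu$ steps.
\end{proof}

\subsection{Lower bounds and proof of Proposition~\ref{prop:scope}}
\label{app:lower}

Both proofs below use privacy only through Lemma~\ref{lem:testing}. They therefore also prove Proposition~\ref{prop:scope}.

\begin{proof}[Lower bound in Theorem~\ref{thm:main}]
Take $\rho=\sqrt{\eta/(8\lambda)}$, so that $\zeta=\sqrt{\eta/(16\ell(0))}\le1$. Choose $\lambda_0$ small enough that $\rho\ge4U$. Apply Lemma~\ref{lem:family} with $h=h_*$ and the largest permitted $\sigma$. Lemma~\ref{lem:testing} gives
\[
2\cE\ge\lambda\cN\gtrsim\lambda m\sigma^2=\min\left\{\frac\eta8,\ \frac{c_1m\Psi(h_*)}{n\mu}\right\}.
\]
Since $m\ge d/2$, this is the claimed bound.
\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{thm:constrained}]
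Suppose that, for some auxiliary $\lambda>0$, the regularized minimizer $\theta_v=\widehat\theta(D_v)$ has norm exactly $R$. Then, for every $\theta\in K_R$,
\begin{equation}
\label{eq:multiplier}
F^0_{D_v}(\theta)-F^0_{D_v}(\theta_v)\ge F_{D_v}(\theta)-F_{D_v}(\theta_v)\ge\frac\lambda2\|\theta-\theta_v\|^2.
\end{equation}

\emph{The term $d\Psi(\bar h)$.}
Take $\zeta=1/\sqrt2$, $R_0=4\sqrt2\,U$ and $\sigma^2=R^2/(2m)\le R^2/d$. With $c=\min\{1,c_1,\eta/4\}$, put
\[
\lambda=\frac c{R^2}\min\left\{1,\ \frac{d\Psi(\bar h)}{n\mu}\right\}.
\]
Then $\lambda\rho^2\le\eta/8$ and $\Lambda\mu\le cd\Psi(\bar h)/R^2$. The latter gives $\Lambda\mu\bar h^2\le\Psi(\bar h)$ and $\sigma^2\le c_1\Psi(\bar h)/(\Lambda\mu)$. So Lemma~\ref{lem:family} provides a linked family with $\|\theta_v\|=R$. By~\eqref{eq:multiplier} and Lemma~\ref{lem:testing}, $\cE_R\gtrsim\lambda R^2$, as required.

\emph{The term $s\sqrt d$.}
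If $\bar h=R/\sqrt d$, then~\eqref{eq:psilower} gives $d\Psi(\bar h)\gtrsim s\sqrt d$. If $\bar h=s/\mu$ and $s\ge1$, it gives $\Psi(\bar h)\gtrsim s$. In both cases the first term dominates, so we may assume $s<1$.

Put $k=\lfloor1/\mu\rfloor$ and $b=u_0r/2$, and index the basis by $1,\dots,d$. For $v\in\{\pm1\}^d$, let $D_v$ contain $k$ copies of $v_jb\,e_j$ for each $j$. All other features are zero, and all labels are $+1$. A sign change moves $k$ records by $2b\le r$, so the family is linked.

At $\theta_v=Rv/\sqrt d$, every nonzero record has margin $bR/\sqrt d\le u_0$. Let $g\le-g_0$ be a subgradient of $\ell$ there. For $\Lambda=k|g|b\sqrt d/R$, the subgradient $kgb\,v+\Lambda\theta_v$ of $nF_{D_v}$ vanishes. Thus $\theta_v=\widehat\theta(D_v)$. By~\eqref{eq:multiplier} and Lemma~\ref{lem:testing},
\[
\cE_R\gtrsim\lambda R^2\gtrsim\frac{s\sqrt d}{n\mu}.\qedhere
\]
\end{proof}

\section{Derivations for Specific Heads}
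\label{app:heads}

\subsection{Hinge loss}

\begin{proof}[Proof of Corollary~\ref{cor:hinge}]
Here $\nu$ is a unit atom, so $\omega\equiv1$ and $\Psi(h)=\min\{h,s\}$. If $1/(\Lambda\mu)\le s$, then $h_*=1/(\Lambda\mu)$. Otherwise $h_*\ge s$. Hence $\Psi(h_*)=\min\{s,1/(\Lambda\mu)\}$, and the first formula follows from $s\asymp r/\sqrt\lambda$.

In the constrained problem, $d\Psi(\bar h)=R\min\{dr,\sqrt d\}$. The term $s\sqrt d$ is at most twice this quantity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:metric}]
The Ball-CDP rate follows from Corollary~\ref{cor:hinge}. A $(\mu/r)$-metric-CDP mechanism is $(\xi r,\xi\mu)$-Ball-CDP for every $\xi\in(0,1]$. Take $\xi=C_0d/(n\mu)$. By Corollary~\ref{cor:hinge}, its worst-case excess risk is at least a constant times
\[
\min\left\{1,\ \frac1{\lambda d},\ \frac{dr}{\sqrt\lambda\,n\mu}\right\}.
\]
For large $n$, the last term is the smallest.

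For the upper bound, release a sample from $P_{\beta nF_D}$ on $K_R$, with $R=\sqrt{2/\lambda}$ and $\beta=\mu/(2s)$. Moving a record by $t$ changes $nF_D$ by at most $Rt$ on $K_R$. The log-density ratio is then at most $2\beta Rt=\mu t/r$ in absolute value. This implies $\Div_\alpha\le\alpha(\mu t/r)^2/2$~\cite[Proposition 1.4]{BS}. By Step 3 of Appendix~\ref{app:release}, the excess risk is at most $2ds/(n\mu)$.
\end{proof}

\subsection{Power-type moduli}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
Let $h_0$ be the unique positive solution of $Ah=\Psi(h)/h$. Then $h_*=\min\{h_0,s/\mu\}$, so
\[
A\Psi(h_*)=\min\{(Ah_0)^2,\ A\Psi(s/\mu)\}.
\]
We have $\Psi(h)\asymp\min\{h,s,hs^q,sh^q\}$. Because $\Psi(h)/h$ is nonincreasing, replacing $\Psi$ by this equivalent function changes $h_0$ by at most a constant factor. Solving for each of the four terms gives
\[
h_0\asymp\min\left\{\frac1A,\ \sqrt{\frac sA},\ \frac{s^q}A,\ \Bigl(\frac sA\Bigr)^{1/(2-q)}\right\}.
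\]
Also $\Psi(s/\mu)=s\,\omega(s/\mu)\asymp\min\{s,s^{1+q}\mu^{-q}\}$. Hence $A\Psi(h_*)\asymp\chi$, and Theorem~\ref{thm:main} gives the claim.

For the logistic loss, $\nu$ has total mass one and density at most $1/4$. With Lemma~\ref{lem:local}, this gives $\omega(t)\asymp\min\{1,t\}$.
\end{proof}

\subsection{Squared hinge}

\begin{proof}[Proof of Proposition~\ref{prop:squared}]
By~\cite[Theorem 3.5 and Proposition 6.6]{MG}, the minimizer has $r$-adjacency sensitivity at most $\Delta_r=(2+4\sqrt{2/\lambda})\,r/(\lambda n)$. Adding Gaussian noise of standard deviation $\Delta_r/\mu$ to each coordinate gives the upper bound.

For the lower bound, take $u_0=1/2$ and $g_0=1$, so that $\eta=1/2$. We apply Lemma~\ref{lem:plant} with
\[
\rho=\frac1{4\sqrt\lambda}\ge4,\qquad
t=\frac{\rho r}8\le\frac\rho4,\qquad
u_-=-t,\qquad u_+=0,\qquad
k=\lfloor1/\mu\rfloor,\qquad
\sigma=\frac{kt}\Lambda.
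\]
Here $g_-=-2-2t$, $g_+=-2$ and $\gamma=2t$. The hypotheses give $mk\le\Lambda\le n/256$. Condition (i) holds because
\[
4mk\cdot2t(1+t)\le\Lambda\rho^2=n/16.
\]
Condition (ii) holds because $m\sigma^2\le t^2$ and $\lambda\rho^2=\eta/8$. Condition (iii) holds because $\sigma=k\gamma/(2\Lambda)$ and $k\le\Lambda$.

A sign change moves $2k$ records by at most $3r/8$, so the family is linked. Lemma~\ref{lem:testing} gives $\cN\gtrsim m\sigma^2\asymp dr^2/(\lambda^3n^2\mu^2)$.
\end{proof}

\end{document}
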